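# A Short Proof of the Lebesgue-type Inequality for Orthogonal Matching Pursuit for μ-coherent Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal D$ be a $\mu$-coherent dictionary in a Hilbert space and let $m\mu\le 1/20$. We give a short, self-contained proof that the error of Orthogonal Matching Pursuit after $2m$ steps is at most $3/2$ times the error of best $m$-term approximation. This contains the inequality of Ye and Wei, which has the constant $2.47(1+\varepsilon)$ under the same assumptions. The proof uses one estimate for coefficients and one telescoping sum.

***Keywords:*** *orthogonal matching pursuit, orthogonal greedy algorithm, coherence, best m-term approximation, Lebesgue-type inequality*

## 1. Introduction

This note concerns the comparison of greedy approximation with best $m$-term approximation for dictionaries of small coherence. Its purpose is to simplify the proof of a theorem due to Livshitz [4] and sharpened by Ye and Wei [8].

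We begin with the definitions. A *dictionary* in a real Hilbert space $H$ is a set $\mathcal D$ of unit vectors with dense linear span. It is called *$\mu$-coherent* if

$$\sup_{\phi,\psi\in\mathcal D,\ \phi\ne\psi}|\langle\phi,\psi\rangle|=\mu .$$

For a finite set $U\subset\mathcal D$, let $P_U$ denote the orthogonal projection onto $\operatorname{span}U$.

**ORTHOGONAL MATCHING PURSUIT (OMP).** Start from $f_0:=f\in H$. Given $f_n$, choose $g_{n+1}\in\mathcal D$ with

$$|\langle f_n,g_{n+1}\rangle|=\sup_{g\in\mathcal D}|\langle f_n,g\rangle|,$$

and put $f_{n+1}:=f-P_{\{g_1,\dots,g_{n+1}\}}f$.

As usual, the maximizers are assumed to exist, and any of them may be chosen. The norms $\|f_n\|$ are nonincreasing. We compare them with the error of best $m$-term approximation,

$$\sigma_m(f):=\inf_{\Psi\subset\mathcal D,\ \#\Psi\le m}\|f-P_\Psi f\|.$$

A *Lebesgue-type inequality* is an estimate of the form

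$$\|f_{A(m)}\|\le B(m)\,\sigma_m(f),\qquad 1\le m\le C(\mu). \tag{1}$$

For $A(m)=m$, Gilbert, Muthukrishnan and Strauss [3] obtained $B(m)=8\sqrt m$ in the range $m\le \frac1{8\sqrt2\mu}-1$. Tropp [7] improved this to $B(m)=\sqrt{1+6m}$ for $m\le\frac1{3\mu}$.

Additional steps allow a constant factor. Donoho, Elad and Temlyakov [2] reached $B(m)=24$ with $A(m)=\lfloor m\log m\rfloor$ for $m\le\frac1{20\mu^{2/3}}$. Temlyakov and Zheltov [6] reached $B(m)=3$ with $A(m)=m\lfloor2^{\sqrt{\log m}}\rfloor$, provided $m2^{\sqrt{2\log m}}\le\frac1{26\mu}$. Livshitz then showed that $2m$ steps suffice.

**Theorem 1** (Livshitz [4]). *If $\mathcal D$ is $\mu$-coherent, $f\in H$ and $1\le m\le\frac1{20\mu}$, then $\|f_{2m}\|\le3\,\sigma_m(f)$.*

This is the form given in the preprint of [4]. In [8] the result is quoted with the constant $2.7$, and is improved as follows.

**Theorem 2** (Ye and Wei [8]). *Under the same assumptions, $\|f_{2m}\|\le2.47(1+\varepsilon)\,\sigma_m(f)$ for every $\varepsilon>0$.*

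Related inequalities for the orthogonal super greedy algorithm appear in [5]. Under the restricted isometry property, (1) follows from a theorem of Zhang [9], whose proof was simplified by Cohen, Dahmen and DeVore [1]. Those results require considerably more than $2m$ steps, so they do not give Theorem 2.

We prove the following statement, which implies Theorems 1 and 2.

**Theorem 3.** *Let $\mathcal D$ be a $\mu$-coherent dictionary and let $m\ge1$ be an integer with $m\mu\le\frac1{20}$. Then for every $f\in H$,*

$$\|f_{2m}\|\le\tfrac32\,\sigma_m(f).$$

The proofs in [4] and [8] project $f_n$ off the fixed span of a nearly optimal set $\Psi$. The norm of that projection need not be monotone in $n$. To control it, those proofs estimate how every coefficient changes at every step, show that the greedy correlations are almost decreasing, and bound several cross terms.

We project instead off the span of $\Psi$ *together with all elements selected so far*. The norm is then automatically nonincreasing, and none of those estimates is needed. Coherence is used at a single step of the algorithm, chosen by the pigeonhole principle.

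Several ingredients come from earlier work. Splitting the residual into two orthogonal parts and comparing their correlations with the dictionary is Tropp's method [7], used there while the selected elements remain in $\Psi$. Telescoping over the steps that select an element outside $\Psi$ is Livshitz's idea [4]. Inequality (7) below is an analogue of a standard estimate in the restricted isometry theory; see the proof of [1, Lemma 2.2]. The simplification comes from combining these ideas on the growing subspace. No result from these papers is used in the proof.

## 2. Preliminary lemma

We need only the usual diagonal dominance of the Gram matrix, in its $\ell^1$ form.

**Lemma 1.** *Let $U\subset\mathcal D$ be finite, $p=\sum_{\phi\in U}c_\phi\phi$ and $s=\sum_{\phi\in U}|c_\phi|$. Then*

$$\bigl(1-(\#U-1)\mu\bigr)\,s\le\sum_{\phi\in U}|\langle p,\phi\rangle| .$$

*Proof.* For each $\phi\in U$ we have $|c_\phi|\le|\langle p,\phi\rangle|+\mu(s-|c_\phi|)$. Sum over $\phi\in U$. $\square$

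## 3. Notations

Let $m\mu\le\frac1{20}$. We may assume $f_{2m}\ne0$, since otherwise Theorem 3 is trivial. For $n<2m$ we then have $f_n\ne0$, and so $\langle f_n,g_{n+1}\rangle\ne0$ by density. As $f_n$ is orthogonal to $g_1,\dots,g_n$, the elements $g_1,\dots,g_{2m}$ are distinct.

Fix any $\Psi\subset\mathcal D$ with $\#\Psi\le m$, and put $\sigma:=\|f-P_\Psi f\|$. Define

$$U_n:=\Psi\cup\{g_1,\dots,g_n\},\qquad r_n:=f-P_{U_n}f,\qquad p_n:=f_n-r_n .$$

Then $p_n=P_{U_n}f-P_{\{g_1,\dots,g_n\}}f$ lies in $\operatorname{span}U_n$, while $r_n$ is orthogonal to this span. Also $\|r_n\|\le\|r_0\|=\sigma$, because $\Psi\subset U_n$. Hence

$$\|f_n\|^2=\|r_n\|^2+\|p_n\|^2\le\sigma^2+\|p_n\|^2. \tag{2}$$

At least $m$ of the elements $g_1,\dots,g_{2m}$ lie outside $\Psi$. Let $T\subset\{0,\dots,2m-1\}$ consist of the first $m$ indices $n$ for which $g_{n+1}\notin\Psi$. Then

$$g_{n+1}\notin U_n\quad\text{and}\quad\#U_n<2m\qquad\text{for all }n\in T. \tag{3}$$

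## 4. Main lemmas

The first lemma finds a step at which $r_n$ has small correlation with the selected element.

**Lemma 2.** *There is an $n\in T$ with $m\,|\langle r_n,g_{n+1}\rangle|^2\le\sigma^2$.*

*Proof.* For every $n$, the vector $r_n-\langle r_n,g_{n+1}\rangle g_{n+1}$ differs from $f$ by an element of $\operatorname{span}U_{n+1}$. Its norm is therefore at least $\|r_{n+1}\|$, which means

$$|\langle r_n,g_{n+1}\rangle|^2\le\|r_n\|^2-\|r_{n+1}\|^2 .$$

Summing over $0\le n<2m$ gives $\sum_{n\in T}|\langle r_n,g_{n+1}\rangle|^2\le\|r_0\|^2=\sigma^2$. Since $\#T=m$, the claim follows. $\square$

The second lemma shows that this correlation controls $p_n$.

**Lemma 3.** *For every $n\in T$ we have $\|p_n\|^2\le\frac54\,m\,|\langle r_n,g_{n+1}\rangle|^2$.*

*Proof.* Put $d:=|\langle f_n,g_{n+1}\rangle|$, and write $p_n=\sum_{\phi\in U_n}c_\phi\phi$ and $s:=\sum_{\phi\in U_n}|c_\phi|$. Since $r_n\perp U_n$, the greedy rule gives

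$$|\langle p_n,\phi\rangle|=|\langle f_n,\phi\rangle|\le d,\qquad\phi\in U_n. \tag{4}$$

These inner products vanish for $\phi=g_1,\dots,g_n$, so at most $m$ of them are nonzero. By (3) we have $(\#U_n-1)\mu\le\frac1{10}$, and Lemma 1 yields

$$s\le\tfrac{10}9\,md. \tag{5}$$

We use (5) twice. First, $g_{n+1}\notin U_n$ implies $|\langle p_n,g_{n+1}\rangle|\le\mu s\le\frac1{18}d$. Since $r_n=f_n-p_n$, it follows that

$$|\langle r_n,g_{n+1}\rangle|\ge d-\mu s\ge\tfrac{17}{18}\,d. \tag{6}$$

Second, by (4) and (5),

$$\|p_n\|^2=\sum_{\phi\in U_n}c_\phi\langle p_n,\phi\rangle\le sd\le\tfrac{10}9\,md^2. \tag{7}$$

Combining (6) and (7) proves the lemma, because $\frac{10}9\bigl(\frac{18}{17}\bigr)^2=\frac{360}{289}<\frac54$. $\square$

## 5. Proof of Theorem 3

Take the index $n\in T$ given by Lemma 2. Since $n<2m$, inequality (2) and Lemma 3 give

$$\|f_{2m}\|^2\le\|f_n\|^2\le\sigma^2+\tfrac54\,m\,|\langle r_n,g_{n+1}\rangle|^2\le\tfrac94\,\sigma^2 .$$

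Thus $\|f_{2m}\|\le\frac32\|f-P_\Psi f\|$ for every $\Psi\subset\mathcal D$ with $\#\Psi\le m$. Taking the infimum over $\Psi$ proves Theorem 3. $\blacksquare$

**Remark.** The same argument handles other numbers of steps. Let $m,k\ge1$ be integers, replace the assumption $m\mu\le\frac1{20}$ by $(2m+k-2)\mu<1$, and put $\alpha:=1-(m+k-2)\mu$. Then $\alpha>m\mu$ and

$$\|f_{m+k-1}\|^2\le\Bigl(1+\frac mk\cdot\frac{\alpha}{(\alpha-m\mu)^2}\Bigr)\sigma_m(f)^2. \tag{8}$$

To see this, assume $f_{m+k-1}\neq0$, so that $g_1,\dots,g_{m+k-1}$ are distinct. If they include all of $\Psi$, then $\|f_{m+k-1}\|\le\sigma$. Otherwise at least $k$ of them lie outside $\Psi$, and we let $T$ consist of the first $k$ indices $n$ with $g_{n+1}\notin\Psi$.

The proof of Lemma 2 gives an $n\in T$ with $k|\langle r_n,g_{n+1}\rangle|^2\le\sigma^2$. Since $\#U_n\le m+k-1$, estimates (5)–(7) become

$$s\le \frac{md}{\alpha},\qquad|\langle r_n,g_{n+1}\rangle|\ge\frac{\alpha-m\mu}{\alpha}\,d,\qquad\|p_n\|^2\le \frac{md^2}{\alpha} .$$

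Now (8) follows from (2) on taking the infimum over $\Psi$. For $k=1$ and $m\mu\le\frac13$, it recovers Tropp's bound $\|f_m\|\le\sqrt{1+6m}\,\sigma_m(f)$.
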